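# Optimal Subspace Embeddings via One-Vector Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Johnson–Lindenstrauss (JL) distribution nearly preserves the length of any one fixed vector. The net argument extends this to a $d$-dimensional subspace, but it needs failure probability $e^{-\Omega(d)}$, which very sparse sketches cannot reach. We prove that failure probability $e^{-C\log^2 d}$ suffices for every sketch with independent, centered, isotropic unit columns, at the optimal embedding dimension. The exponent $\log^2 d$ cannot be improved. We also determine exactly how the distortion changes. If the sketch has $d/\gamma$ rows and $\sqrt\gamma\le\varepsilon<1$, the interval $[1-\varepsilon,1+\varepsilon]$ for one vector becomes
$$
\bigl[(1-\varepsilon)(1-\gamma/\varepsilon),\ (1+\varepsilon)(1+\gamma/\varepsilon)\bigr]
$$
for a subspace, up to an arbitrarily small error, and both endpoints are attained.

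## 1 Introduction

A random $m\times n$ matrix $\Phi$ has the $(\varepsilon,\delta_0)$-*JL property* if
$$
\mathbb P\bigl\{\bigl||\Phi x|^2-1\bigr|>\varepsilon\bigr\}\le\delta_0\qquad\text{for every unit vector }x\in\mathbb R^n .
$$
Its *distortion* on a subspace $V\subseteq\mathbb R^n$ is
$$
R_V=\sup_{x\in V,\ |x|=1}\bigl||\Phi x|^2-1\bigr| .
$$
It is an $(\varepsilon,\delta,d)$-*oblivious subspace embedding* (OSE) if $\mathbb P\{R_V>\varepsilon\}\le\delta$ whenever $\dim V=d$.

The usual link between these notions is a net: the $(\varepsilon,9^{-d}\delta)$-JL property gives a $(2\varepsilon,\delta,d)$-OSE [Woo14]. This says nothing about very sparse sketches. Consider SparseStack, which consists of $s$ independent CountSketch layers with $B$ buckets each, scaled by $s^{-1/2}$. Two of its columns coincide with probability $(2B)^{-s}$, far above $9^{-d}$ in the regime of interest.

Sparse subspace embeddings have therefore been analyzed directly. Nelson and Nguyen [NN13] conjectured that $m=O((d+\log(1/\delta))/\varepsilon^2)$ and $s=O(\log(d/\delta)/\varepsilon)$ suffice. Heidary [Hei26] and Mai and Rao [MR26] recently proved this. The second proof passes through the inequality
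$$
\|R_V\|_q=O\bigl(\mathbb E R_V+\sqrt{q/m}+q/s\bigr),\qquad q\gtrsim\log d,
$$
whose last two terms are the familiar moment bound for a single vector.

This suggests a question. *Is the behavior of such a sketch on a subspace already forced by its behavior on one vector, with no reference to hashing or sparsity?* We show that it is, because the columns are independent.

We call $\Phi$ a *column-independent sketch* if its columns $Z_1,\dots,Z_n$ are independent and satisfy
$$
\mathbb E Z_i=0,\qquad \mathbb E Z_iZ_i^\top\preceq I_m/m .
$$
The columns may have different laws, and the entries within a column may be arbitrarily dependent. The sketch has *unit columns* if $|Z_i|=1$ almost surely. SparseStack is one example. Throughout, $n\ge d\ge2$, and $C$ denotes a sufficiently large universal constant.

**Theorem 1.1 (One vector suffices).** *Let $0<\varepsilon\le1$ and $0<\delta<1$. Let $\Phi$ be a column-independent sketch with unit columns and $m\ge d/\varepsilon^2$ rows. If $\Phi$ has the $(\varepsilon,\delta_0)$-JL property with*
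$$
\log(1/\delta_0)\ge C\log(d/\varepsilon)\log(d/\delta),
$$
*then $\Phi$ is a $(C\varepsilon,\delta,d)$-OSE.*

The moment form needs no assumption on the column lengths. Define the one-vector moments
$$
w_p=\sup_{|x|=1}\bigl\||\Phi x|^2-1\bigr\|_p .
$$

**Theorem 1.2 (One-vector moments).** *For every column-independent sketch, every $d$-dimensional $V$, and every $q\ge\log(2d)$,*
$$
\|R_V\|_q\le C\Bigl(\sqrt{\frac dm}+\frac dm+w_p\Bigr),\qquad p=Cq\log\Bigl(e+\frac dq\Bigr).
$$

When $m$ is proportional to $d$, we can identify the constants. Set
$$
\lambda_\pm=(1\pm\varepsilon)(1\pm\gamma/\varepsilon)=1+\gamma\pm(\varepsilon+\gamma/\varepsilon).
$$

**Theorem 1.3 (Exact edges).** *Fix $0<\gamma<1$, $\sqrt\gamma\le\varepsilon<1$, and $\eta>0$. There exist $L$ and $d_0$ such that the following holds for $d\ge d_0$. Let $\Phi$ be a column-independent sketch with unit columns, $m\ge d/\gamma$ rows, and the $(\varepsilon,e^{-L\log^2d})$-JL property. Then, for every $d$-dimensional $V$,*
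$$
\mathbb P\bigl\{\lambda_--\eta\le|\Phi x|^2\le\lambda_++\eta\ \text{ for all unit }x\in V\bigr\}\ge1-1/d .
$$

At $\varepsilon=\sqrt\gamma$ the endpoints are the Marchenko–Pastur edges $(1\pm\sqrt\gamma)^2$. Thus a one-vector error of at most $\sqrt\gamma$ costs nothing to leading order, and the sketch embeds every subspace as well as a Gaussian matrix does.

Both the hypothesis and the conclusion are sharp.

**Theorem 1.4 (Optimality).**

*(a) Fix $\varepsilon,\gamma\in(0,1)$ and $T\ge1$. There is $c>0$ such that the following holds for all large $d$ and all $\exp(-d^{1/20})\le\delta\le1/2$. Some SparseStack with $m\ge d/\gamma$ has the $(\varepsilon,e^{-c\log d\,\log(d/\delta)})$-JL property, yet $\mathbb P\{R_V\ge T\}>\delta$ for a $d$-dimensional $V$.*

*(b) Fix $\gamma,\varepsilon,\eta$ as in Theorem 1.3. For infinitely many $d$, there is a column-independent sketch with unit columns, $m\ge d/\gamma$, and the $(\varepsilon,\exp(-d^{1/10}))$-JL property that attains both edges. That is, for some $d$-dimensional $V$, with probability at least $\gamma/4$, the minimum and maximum of $|\Phi x|^2$ over unit $x\in V$ lie within $\eta$ of $\lambda_-$ and $\lambda_+$.*

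Part (a) matches Theorem 1.1 for constant $\varepsilon$. We do not know whether $\log(d/\varepsilon)$ can be replaced by $\log d$ when $\varepsilon$ is superpolynomially small. Theorem 1.2 has no such factor. Remark 6.2 explains how the full Nelson–Nguyen conjecture follows from our main estimate and one-vector bounds known since 2016.

**Technical overview.** We let the sketch act on random vectors whose Hoeffding components each involve only $O(\log d)$ columns. The action splits into two parts. One part has norm about $\sqrt{d/m}$, by the covariance bound alone. The other part is, up to an isometry and a negligible error, multiplication by submatrices of $\Phi$ with $O(\log d)$ columns. The JL property makes each such submatrix nearly isometric.

The number of these submatrices grows with $n$, so we cannot take a union bound over them. Instead we weight each one by a principal permanent of the projection onto $V$. These weights sum to $e^{O(\log^2d)}$, regardless of $n$. For the exact edges, we show that a vector cannot draw the full error from both parts at once.

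**Further related work.** Kane and Nelson [KN14] proved the sparse JL theorem. Cohen [Coh16] obtained sparse OSEs with one extra logarithm in $m$. Later bounds used matrix universality or comparison theorems [BvH24, CDDR24, Tro26], and the lower distortion alone is studied in [BBG+26]. These applications concern specific sparse models.

Two other results pass between embedding properties. Krahmer and Ward [KW11] derive the JL property from the restricted isometry property. Beretta and Musco [BM26] combine weak JL moments with matrix Chernoff for sketches with independent rows, at a logarithmic cost. With independent rows, the error is a sum of independent matrices. With independent columns it is a second-order chaos.

For a coordinate subspace, our problem concerns the extreme singular values of a matrix with independent columns [Ver12, SV13, Tik18, CT18]. The logarithm-free bounds in those works require regularity of the marginals or projections of a column, which SparseStack lacks. The values $\lambda_\pm$ are the outlier locations in the spiked covariance model [BBP05, BS06]. Theorem 1.3 shows that this model is the worst case.

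*Table 1. Selected routes to a subspace guarantee.*

| Result | Sketches | Subspaces | Hypothesis | Conclusion |
|---|---|---|---|---|
| Net argument | all | all | JL with $\delta_0=e^{-Cd}$ | distortion $2\varepsilon$ |
| [Hei26], [MR26] | SparseStack | all | $s\gtrsim\log(d/\delta)/\varepsilon$ | optimal order of $m$ |
| [CT18] | i.i.d. columns | coordinate | tail bounds for all projections | Gaussian edges |
| **This paper** | **column-independent** | **all** | **JL with $\delta_0=e^{-L\log^2d}$** | **exact edges $\lambda_\pm$** |

**Closest work.** The idea of treating the sketch as a multiplication operator on a product space graded by degree is taken from Heidary [Hei26], who uses independent three-point entries. Proposition 3.1(iii) is a version of his shared-factor inequality for arbitrary column laws. The new steps are the reduction to small submatrices, the permanent bound in Section 5, and the interaction bound in Section 7.

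## 2 Preliminaries

### 2.1 Notation

We write $|x|$ for the Euclidean norm and $\|M\|$ for the operator norm. For a random scalar or vector, $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. The orthogonal projection onto a subspace $H$ is $\Pi_H$.

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns spanning $V$, and let $u_i^\top$ be its rows. Set
$$
P=UU^\top,\qquad K=\Phi^\top\Phi-I_n,\qquad E=U^\top KU .
$$
Then $R_V=\|E\|$. For $S\subseteq[n]$, the matrix $\Phi_S$ consists of the columns in $S$, and $K_S$ and $P_S$ are principal submatrices.

### 2.2 Hoeffding decomposition

Let $\mathbb E_i$ denote expectation over $Z_i$ alone. Every square-integrable function $f$ of the columns is the orthogonal sum of its components
$$
f_S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,f .
$$
The component $f_S$ depends only on the columns in $S$, and $\mathbb E_if_S=0$ for $i\in S$. Also $\|f_S\|_p\le2^{|S|}\|f\|_p$.

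We say that $f$ has *degree* at most $k$ if $f_S=0$ for $|S|>k$. This holds when $f$ is a sum of functions of at most $k$ columns each.

For scalar $\varphi$, the covariance bound and Cauchy–Schwarz give
$$
|\mathbb E_i[Z_i\varphi]|^2\le\frac1m\mathbb E_i\varphi^2 .\tag{1}
$$

## 3 Proof overview

Fix an integer $r\ge1$ with $w_{4r}<\infty$, and set
$$
k=2r+1,\qquad \nu=\sqrt{(d+k)/m}.
$$
We study the quadratic form $\mathbb E\langle f,Ef\rangle=\|\Phi Uf\|_2^2-\|f\|_2^2$ on $\mathbb R^d$-valued random vectors of degree at most $2r$.

### 3.1 Splitting the sketch

Write $\Phi Uf=\mathcal Af+\mathcal Bf$, where
$$
\mathcal Af=\sum_i\mathbb E_i\bigl[Z_i\langle u_i,f\rangle\bigr].
$$
The adjoint of $\mathcal A$ satisfies
$$
\mathcal A^*g=\sum_iu_i\langle Z_i,\mathbb E_ig\rangle,\qquad(\mathcal A^*g)_S=\sum_{i\in S}u_i\langle Z_i,g_{S\setminus i}\rangle .\tag{2}
$$
Define the *local coefficients* $c_S=c_S(f)\in\mathbb R^S$ by
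$$
c_{S,i}=\langle u_i,f_S+f_{S\setminus i}\rangle\qquad(i\in S).
$$
They vanish for $|S|>k$.

**Proposition 3.1 (Splitting).** *Let $f\in L^4$ have degree at most $2r$. Then $\mathcal Af$ has degree at most $2r-1$, and the following hold.*

*(i) $\sum_S\|c_S\|_2^2=\|f\|_2^2$.*

*(ii) $\bigl|\|\mathcal Bf\|_2^2-\|f\|_2^2-\sum_S\mathbb E\langle c_S,K_Sc_S\rangle\bigr|\le\|f\|_2^2/m$.*

*(iii) $\|\mathcal Af\|_2\le\nu\|f\|_2$, and $\|\mathcal A^*g\|_2\le\nu\|g\|_2$ for every $g$ of degree at most $k$.*

### 3.2 Rare events

The JL property makes $\|K_S\|$ small outside a rare event. To discard that event in (ii), we need fourth moments of $c_S$ for the vectors $f$ that we actually use.

Given $h>0$ and $0\le\mu\le h$, let $Y=(E-\mu I)/h$. A *test vector* is
$$
f=Y^jv\pm Y^{j+1}v,\qquad 0\le j<r,
$$
where $v$ is a deterministic unit vector. It has degree at most $2r$.

**Proposition 3.2 (Fourth moments).** *Every test vector satisfies*
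$$
\sum_S\|c_S\|_4^2\le M:=\Bigl[50\Bigl(1+\frac dr\Bigr)\Bigl(1+\frac{w_{4r}}h\Bigr)\Bigr]^{5r}.
$$

The number $M$ replaces the size of a net. With $r=\Theta(\log d)$, it is the source of the exponent $\log^2d$.

### 3.3 From quadratic forms to moments

**Lemma 3.3.** *If $|\mathbb E\langle f,Yf\rangle|\le\|f\|_2^2+1/r$ for every test vector, then $\mathbb E\operatorname{tr}Y^{2r}\le2d$.*

*Proof.* Let $m_j=\|Y^jv\|_2^2$ and $f_\pm=Y^jv\pm Y^{j+1}v$. Then
$$
4m_{j+1}=\mathbb E\langle f_+,Yf_+\rangle-\mathbb E\langle f_-,Yf_-\rangle\le2m_j+2m_{j+1}+2/r .
$$
Hence $m_{j+1}\le m_j+1/r$ and $m_r\le2$. Sum over an orthonormal basis of vectors $v$. ∎

### 3.4 Proof organization

Sections 4 and 5 prove Propositions 3.1 and 3.2. Section 6 combines them into a trace-moment bound, and Section 7 supplies the refinement needed for the exact edges. Section 8 proves Theorems 1.1–1.3, and Section 9 proves Theorem 1.4. Appendix A states the standard tools.

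## 4 The two parts of the sketch

This section proves Proposition 3.1.

**Step 1: the local coefficients.** For each $i$, we have $\langle u_i,f\rangle=\sum_{S\ni i}c_{S,i}$, and the summands are orthogonal. Summing the squared norms over $i$ and using $\sum_iu_iu_i^\top=I_d$ gives (i).

**Step 2: the operator $\mathcal B$.** The vector $Z_ic_{S,i}$ depends only on the columns in $S$. It is annihilated by $\mathbb E_j$ for every $j\in S\setminus i$. Hence its only components are at $S$ and $S\setminus i$. Since $\mathbb EZ_i=0$, the second of these is
$$
\rho_{S,i}=\mathbb E_i\bigl[Z_i\langle u_i,f_S\rangle\bigr].
$$
It follows that
$$
\mathcal Af=\sum_S\sum_{i\in S}\rho_{S,i},\qquad(\mathcal Bf)_S=\Phi_Sc_S-\sum_{i\in S}\rho_{S,i}.
$$
The first identity gives the degree bound. The second, with orthogonality, gives
$$
\|c_S\|_2^2+\mathbb E\langle c_S,K_Sc_S\rangle=\|\Phi_Sc_S\|_2^2=\|(\mathcal Bf)_S\|_2^2+\sum_{i\in S}\|\rho_{S,i}\|_2^2 .
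$$
By (1), the last sum is at most $\|f_S\|_2^2/m$. Summing over $S$ proves (ii).

**Step 3: the operator $\mathcal A$.** By (2),
$$
\|\mathcal A^*g\|_2^2=\sum_{i,j}P_{ij}\,\mathbb E\bigl[\langle Z_i,\mathbb E_ig\rangle\langle Z_j,\mathbb E_jg\rangle\bigr].
$$
The diagonal terms contribute at most $(d/m)\|g\|_2^2$.

Let $G_j=\mathbb E_j[gZ_j^\top]$. For $i\ne j$, the product inside the expectation equals
$$
\operatorname{tr}\bigl([(\mathbb E_ig)Z_j^\top]\,[(\mathbb E_jg)Z_i^\top]\bigr).
$$
The first bracket does not depend on $Z_i$, and the second does not depend on $Z_j$. Applying $\mathbb E_i\mathbb E_j$ therefore gives $\operatorname{tr}(\mathbb E_iG_j\cdot\mathbb E_jG_i)=\mathbb E_i\mathbb E_j\operatorname{tr}(G_jG_i)$.

Both $P$ and its diagonal lie between $0$ and $I_n$, so their difference has norm at most one. The off-diagonal terms thus contribute
$$
\mathbb E\sum_{i\ne j}P_{ij}\operatorname{tr}(G_jG_i)\le\sum_j\mathbb E\|G_j\|_F^2\le\frac1m\sum_j\|g-\mathbb E_jg\|_2^2\le\frac km\|g\|_2^2 .
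$$
The middle inequality applies (1) to each coordinate of $g-\mathbb E_jg$. This proves the bound on $\mathcal A^*$. Finally,
$$
\|\mathcal Af\|_2^2=\mathbb E\langle f,\mathcal A^*\mathcal Af\rangle\le\nu\|f\|_2\|\mathcal Af\|_2 ,
$$
which completes the proof of (iii). ∎

## 5 Fourth moments via permanents

This section proves Proposition 3.2. Write $\Lambda=1+d/r$. We begin with a crude bound on the distortion.

**Claim 5.1.** *If $\dim W\le d+2r$, then $\|R_W\|_{4r}\le36\Lambda w_{4r}$.*

*Proof.* Split $W$ into $J\le2\Lambda$ orthogonal subspaces $W_a$ of dimension at most $2r$. Bounding a block matrix by the norms of its blocks gives
$$
R_W^2\le\sum_{a,b}R_{W_a+W_b}^2 .
$$
The unit sphere of $W_a+W_b$ has a $1/4$-net with at most $9^{4r}$ points, so $\|R_{W_a+W_b}\|_{4r}\le18w_{4r}$. Apply Minkowski's inequality in $L^{2r}$. ∎

**Claim 5.2.** *For every test vector $f$ and every $|S|\le2r$,*
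$$
\|f_S\|_4^2\le20^{|S|}\operatorname{per}(P_S)\,\Gamma^2,\qquad\Gamma=2\bigl[72\Lambda(1+w_{4r}/h)\bigr]^r .
$$

*Proof.* For $t\in\mathbb C^S$, let $U(t)$ be obtained from $U$ by multiplying row $i$ by $t_i$ for each $i\in S$. Define $F(t)$ by the same formula as $f$, with $U(t)^\top KU(t)$ in place of $E$. Then $F$ is a polynomial in $t$, and $F(\mathbf 1)=f$.

If $t_i=0$, then $F(t)$ does not depend on $Z_i$, so its $S$-component vanishes. Hence
$$
F(t)_S=\Bigl(\prod_{i\in S}t_i\Bigr)G(t)
$$
for a polynomial $G$ with coefficients in $L^4$.

Let $D\succeq P_S$ be a positive definite diagonal matrix. Consider the polydisc $|t_i|\le\max\{1,D_{ii}^{-1/2}\}$, which contains $\mathbf 1$. On this polydisc,
$$
U(t)^*U(t)\preceq I_d+\sum_{i\in S}D_{ii}^{-1}u_iu_i^\top\preceq2I_d ,
$$
because the sum has the same norm as $D^{-1/2}P_SD^{-1/2}$.

The columns of $U(t)$ lie in the complexification of $W=V+\mathbb R^S$. Therefore $\|U(t)^\top KU(t)\|\le2R_W$. Since $\mu\le h$, we get $|F(t)|\le2(1+2R_W/h)^r$. Claim 5.1 now gives $\|F(t)\|_4\le\Gamma$.

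Applying the maximum principle to $G$, one variable at a time, yields
$$
\|f_S\|_4=\|G(\mathbf 1)\|_4\le2^{|S|}\,\Gamma\prod_{i\in S}D_{ii}^{1/2}.
$$
By Lemma A.2, the infimum of $\prod_iD_{ii}$ over such $D$ is at most $5^{|S|}\operatorname{per}(P_S)$. ∎

**Claim 5.3.** *We have $\sum_{|S|\le2r}\operatorname{per}(P_S)\le\binom{d+2r}{2r}\le(e\Lambda)^{2r}$.*

*Proof.* Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^d$. By Lemma A.2,
$$
\sum_{|S|=j}\operatorname{per}(P_S)=\mathbb E\sum_{|S|=j}\prod_{i\in S}|u_i^\top\zeta|^2\le\frac{\mathbb E|\zeta|^{2j}}{j!}=\binom{d+j-1}{j}.
$$
Sum over $0\le j\le2r$. ∎

*Proof of Proposition 3.2.* Pointwise,
$$
|c_S|^2\le2|f_S|^2+2\sum_{i\in S}|u_i|^2|f_{S\setminus i}|^2 .
$$
Take $L^2$ norms and sum over $S$. Claims 5.2 and 5.3 and the inequality $1+d\le\Lambda^r$ give
$$
\sum_S\|c_S\|_4^2\le2(1+d)\sum_S\|f_S\|_4^2\le2\Lambda^r(20e\Lambda)^{2r}\Gamma^2\le M .
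$$
The last step uses $8(1440e)^2\le50^5$. ∎

## 6 Closing the trace-moment bound

**Proposition 6.1.** *Let $\varepsilon>0$ and $\Theta=108(1+d/r)(1+w_{4r}/\varepsilon)$. If a column-independent sketch has the $(\varepsilon,\Theta^{-24r})$-JL property, then*
$$
\mathbb E\operatorname{tr}E^{2r}\le2d\,(2\nu+4\nu^2+4\varepsilon)^{2r}.
$$

*Proof.* Take $\mu=0$ and $h=2\nu+4\nu^2+4\varepsilon$. For each unit $x$, Cauchy–Schwarz gives
$$
\bigl\|(|x^\top Kx|-\varepsilon)_+\bigr\|_2\le w_{4r}\Theta^{-6r}.
$$
For $|S|\le k$, a $1/4$-net with at most $9^k$ points then gives
$$
\bigl\|(\|K_S\|-2\varepsilon)_+\bigr\|_2\le\xi:=2\cdot3^kw_{4r}\Theta^{-6r}.
$$

Let $f$ be a test vector, and write $a=\|\mathcal Af\|_2$ and $b=\|\mathcal Bf\|_2$. Propositions 3.1 and 3.2 and Cauchy–Schwarz imply
$$
\bigl|b^2-\|f\|_2^2\bigr|\le\Delta:=(2\varepsilon+1/m)\|f\|_2^2+\xi M .
$$
Since $a\le\nu\|f\|_2$ and $b\le\|f\|_2+\sqrt\Delta$, we have $2ab\le2\nu\|f\|_2^2+a^2+\Delta$. Using $1/m\le\nu^2$,
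$$
|\mathbb E\langle f,Ef\rangle|\le\Delta+a^2+2ab\le h\|f\|_2^2+2\xi M .
$$
Finally, $M\le\Theta^{5r}$ and $12r\,9^rw_{4r}/h\le\Theta^r$, so $2\xi M/h\le1/r$. Apply Lemma 3.3. ∎

**Remark 6.2 (The Nelson–Nguyen parameters).** Two one-vector facts are known for SparseStack:

- $w_{4r}\le\varepsilon$ holds with $m=O(r/\varepsilon^2)$ and $s=O(r/\varepsilon)$ [KN14].
- For every $T>2$, the $(\varepsilon,\delta_0)$-JL property holds with $m=O(T\log(1/\delta_0)/\varepsilon^2)$ and $s=O(\log_T(1/\delta_0)/\varepsilon)$. This is the case $d=1$ of [Coh16].

Take $r=\lceil\log(2d/\delta)\rceil$, $T=\sqrt{216(1+d/r)}$, and $\delta_0=T^{-48r}$. Proposition 6.1 then applies with $m=O((d+r)/\varepsilon^2)$ and $s=O(r/\varepsilon)$. Markov's inequality recovers the theorem of [Hei26, MR26] for all parameters.

## 7 Controlling the interaction

The preceding proof allowed $\mathcal A$ and the matrices $K_S$ to be large on the same vector. We now show that the $K_S$ nearly annihilate the local coefficients of $\mathcal A^*g$.

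Assume the hypotheses of Theorem 1.3. Fix $0<\tau<1-\varepsilon$, and set
$$
r=\lceil\tau^{-1}\log d\rceil,\qquad\bar\varepsilon=\varepsilon+\tau,\qquad\bar\gamma=\gamma+\tau,\qquad\beta=d^{-8k}.
$$
Let $\ell=\lceil1000\tau^{-3}\rceil$ and $L=31\ell/\tau$. Throughout this section, $d$ is large in terms of $\tau,\gamma,\varepsilon$. In particular,
$$
\log d\le k\le3\tau^{-1}\log d,\qquad\nu^2\le\bar\gamma\le\bar\varepsilon<1 .
$$

### 7.1 Few columns see a small subspace

**Lemma 7.1.** *For every subspace $H\subseteq\mathbb R^m$ of dimension at most $k$, there is a set $I(H)\subseteq[n]$ with $|I(H)|\le\sqrt d$ such that*
$$
\mathbb P\{\|\Pi_H\Phi_S\|>\tau\}\le\beta\qquad\text{whenever }|S|\le k\text{ and }S\cap I(H)=\varnothing .
$$

*Proof.* Choose a maximal family $S_1,\dots,S_N$ of disjoint sets of size at most $k$ that violate the probability bound. Let $I(H)$ be their union. It suffices to show that $N\le\sqrt d/k$. Suppose otherwise.

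By a $1/2$-net, each $S_a$ supports a unit vector $x_a$ such that the event
$$
\mathcal E_a=\{|\Pi_H\Phi x_a|>\tau/2\}
$$
has probability at least $5^{-k}\beta$. For $y\in H$, define
$$
\pi_a(y)=\mathbb P\Bigl\{\langle y,\Phi x_a\rangle\ge\tfrac\tau4\sqrt{\log d}\ \Big|\ \mathcal E_a\Bigr\}.
$$

Let $y$ be standard Gaussian in $H$. A standard normal variable exceeds $\frac12\sqrt{\log d}$ with probability at least $d^{-1/4}$, so $\mathbb E\pi_a(y)\ge d^{-1/4}$. Also $\mathbb P\{|y|>3\sqrt k\}\le e^{-2k}\le1/d$. Hence some fixed $y$ with $|y|\le3\sqrt k$ satisfies
$$
\sum_a\pi_a(y)\ge N(d^{-1/4}-1/d).
$$
At least $N(d^{-1/4}-2/d)\ge\ell$ indices then have $\pi_a(y)\ge1/d$.

Choose $\ell$ of these indices, and let $x=\ell^{-1/2}\sum_ax_a$, summed over the chosen ones. The supports are disjoint, so $|x|=1$ and the vectors $\Phi x_a$ are independent. With probability at least
$$
(5^{-k}\beta/d)^\ell\ge d^{-10k\ell}>e^{-L\log^2d},
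$$
we have
$$
|\Phi x|^2\ge\frac{\langle y,\Phi x\rangle^2}{9k}\ge\frac{\ell\tau^2\log d}{144k}\ge\frac{\ell\tau^3}{432}>2 .
$$
This contradicts the JL property. ∎

We make $I(H)$ measurable in $H$ by taking the first valid set in a fixed order. For $T\subseteq[n]$, let $H_T=\operatorname{span}\{Z_j:j\in T\}$. For $|S|\le k$, let $\mathcal G_S$ be the event that
$$
\|K_S\|\le\bar\varepsilon\qquad\text{and}\qquad\bigl\|\Pi_{H_T}\Phi_{S\setminus(T\cup I(H_T))}\bigr\|\le\tau\quad\text{for every }T\subseteq S .
$$

By a $\tau/4$-net, the first condition fails with probability at most $(9/\tau)^ke^{-L\log^2d}\le\beta$. For the second, condition on the columns in $T$ and apply Lemma 7.1. Thus
$$
\mathbb P(\mathcal G_S^c)\le2^{k+1}\beta .\tag{3}
$$
Set $\widehat K_S=K_S\mathbf 1\{\mathcal G_S\}$.

### 7.2 The interaction bound

**Lemma 7.2.** *If $g$ has degree at most $2r-1$ and $f=\mathcal A^*g$, then*
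$$
\Bigl(\sum_S\|\widehat K_Sc_S(f)\|_2^2\Bigr)^{1/2}\le9\tau\|g\|_2 .
$$

*Proof.* Assume $\|g\|_2=1$, so that $\|f\|_2\le1$. By (2), we have $c_S=\alpha_S+\alpha_S'+\alpha_S''$, where
$$
\alpha_{S,i}=|u_i|^2\langle Z_i,g_{S\setminus i}\rangle,\qquad
\alpha'_{S,i}=\sum_{j\in S\setminus i}P_{ij}\langle Z_j,g_{S\setminus j}\rangle,\qquad
\alpha''_{S,i}=\langle u_i,f_{S\setminus i}\rangle .
$$

**The two minor terms.** Cauchy–Schwarz and $\sum_jP_{ij}^2\le1$ give
$$
\sum_S\|\alpha_S'\|_2^2\le\frac km\sum_{S'}\|g_{S'}\|_2^2\sum_{i\in S'}\sum_{j\notin S'}P_{ij}^2\le\frac{k^2}m .
$$
Because the columns have unit length, $K_S$ has zero diagonal. Since $\alpha''_{S,i}$ does not depend on $Z_i$,
$$
\sum_S\|K_S\alpha_S''\|_2^2\le k\sum_S\sum_{\substack{i,j\in S\\ i\ne j}}\mathbb E\bigl[\langle Z_i,Z_j\rangle^2(\alpha''_{S,i})^2\bigr]\le\frac{k^2}m\|f\|_2^2\le\frac{k^2}m .
$$

**The main term.** The matrix $K_S$ is four times the average, over $T\subseteq S$, of its block with rows in $T$ and columns in $S\setminus T$. This block is $\Phi_T^\top\Phi_{S\setminus T}$.

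Split the columns of the block according to membership in $I(H_T)$. On $\mathcal G_S$, the part inside $I(H_T)$ has norm at most $\|K_S\|\le1$. The part outside has norm at most $\|\Phi_T\|\tau\le\sqrt2\,\tau$. Therefore
$$
|\widehat K_S\alpha_S|^2\le32\cdot2^{-|S|}\sum_{T\subseteq S}\ \sum_{i\in S\setminus T}\mathbf 1\{i\in I(H_T)\}\,\alpha_{S,i}^2+64\tau^2|\alpha_S|^2 .
$$

Take expectations and sum over $S$. For the last term, use $\sum_S\|\alpha_S\|_2^2\le\sum_i|u_i|^4/m\le1$. In the first term, write $S'=S\setminus i$ and integrate over $Z_i$, on which neither $H_T$ nor $g_{S'}$ depends. Its total is at most
$$
\frac{32}m\sum_{S'}2^{-|S'|}\sum_{T\subseteq S'}\mathbb E\bigl[|I(H_T)|\,|g_{S'}|^2\bigr]\le\frac{32\sqrt d}m .
$$

The quantity in the lemma is thus at most $(64\tau^2+32\sqrt d/m)^{1/2}+2k/\sqrt m$. Since $m\ge d$, this is at most $9\tau$ for large $d$. ∎

## 8 Proofs of the main theorems

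For unit columns, changing $Z_i$ changes $|\Phi x|$ by at most $2|x_i|$. Also $\mathbb E|\Phi x|\le1$ for unit $x$. The bounded differences inequality gives $\mathbb P\{|\Phi x|>1+t\}\le e^{-t^2/2}$, and hence
$$
w_{4r}=O(r).\tag{4}
$$

*Proof of Theorem 1.1.* Let $r=\lceil\log(2d/\delta)\rceil$. If $r\ge d$, then $9^d\delta_0\le\delta$, and a net suffices.

Otherwise $\nu^2\le3\varepsilon^2$, and (4) gives $\Theta=O(d/\varepsilon)$. Thus $\delta_0\le\Theta^{-24r}$. Proposition 6.1 and Markov's inequality show that $\|E\|\le e(2\nu+4\nu^2+4\varepsilon)=O(\varepsilon)$, except with probability $2de^{-2r}\le\delta$. ∎

*Proof of Theorem 1.2.* We may assume $0<w_p<\infty$. If $q\ge d$, a net gives $\|R_V\|_q\le18w_q\le18w_p$.

Otherwise take $r=\lceil q\rceil$ and $\varepsilon=ew_p$. Markov's inequality gives the $(\varepsilon,e^{-p})$-JL property. Since $p\ge4r$, we have $\Theta\le216(1+d/q)$, and so $e^{-p}\le\Theta^{-24r}$. Apply Proposition 6.1, noting that $(2d)^{1/2r}\le e$ and $\nu^2\le4d/m$. ∎

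*Proof of Theorem 1.3.* Use the parameters of Section 7, and set
$$
\kappa=\bar\gamma/\bar\varepsilon\le1,\qquad\mu=\bar\gamma,\qquad h=\bar\varepsilon+\kappa+38\tau/\gamma .
$$
Let $f$ be a test vector, and write $a=\|\mathcal Af\|_2$ and $b=\|\mathcal Bf\|_2$. Define the symmetric bilinear form
$$
Q(f_1,f_2)=\sum_S\mathbb E\langle c_S(f_1),\widehat K_Sc_S(f_2)\rangle .
$$

**Step 1: discard the rare events.** By (4), $M\le d^{6r}\le d^{3k}$ for large $d$. Also $\|K_S\|\le k$ always. By (3) and Cauchy–Schwarz, replacing $K_S$ with $\widehat K_S$ in Proposition 3.1(ii) costs at most $k(2^{k+1}\beta)^{1/2}M\le1/d$. Hence
$$
\bigl|b^2-\|f\|_2^2\bigr|\le|Q(f,f)|+\|f\|_2^2/m+1/d .
$$

**Step 2: remove the part seen by $\mathcal A$.** Let $f'=f-\bar\gamma^{-1}\mathcal A^*\mathcal Af$. Since $\|\mathcal A^*\mathcal Af\|_2^2\le\bar\gamma a^2$,
$$
\|f'\|_2^2\le\|f\|_2^2-a^2/\bar\gamma .
$$
Proposition 3.1(i) gives $|Q(f',f')|\le\bar\varepsilon\|f'\|_2^2$. Lemma 7.2, with $g=\mathcal Af$, gives
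$$
|Q(f,f)-Q(f',f')|=\bar\gamma^{-1}|Q(f+f',\mathcal A^*\mathcal Af)|\le\frac{18\tau}\gamma\|f\|_2^2 .
$$
Therefore, for large $d$,
$$
\bigl|b^2-\|f\|_2^2\bigr|+\frac{a^2}\kappa\le\bar\varepsilon\|f\|_2^2+\chi,\qquad\chi=\frac{19\tau}\gamma\|f\|_2^2+\frac1d .\tag{5}
$$

**Step 3: combine the two parts.** From $2ab\le\kappa b^2+a^2/\kappa$, we obtain
$$
(1-\kappa)\Bigl(b^2-\frac{a^2}\kappa\Bigr)\le\|\Phi Uf\|_2^2\le(1+\kappa)\Bigl(b^2+\frac{a^2}\kappa\Bigr).
$$
Substitute (5) and use $(1\pm\kappa)(1\pm\bar\varepsilon)=1+\bar\gamma\pm(\bar\varepsilon+\kappa)$. This gives
$$
|\mathbb E\langle f,(E-\bar\gamma I)f\rangle|\le(\bar\varepsilon+\kappa)\|f\|_2^2+2\chi=h\|f\|_2^2+2/d .
$$

Lemma 3.3 applies for large $d$. By Markov's inequality,
$$
\mathbb P\{\|E-\gamma I\|>\tau+e^{2\tau}h\}\le2de^{-4\tau r}\le1/d .
$$
As $\tau\to0$, the threshold tends to $\varepsilon+\gamma/\varepsilon$. Choose $\tau$ so that it is at most $\varepsilon+\gamma/\varepsilon+\eta$. ∎

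## 9 Optimality

In both examples, $V$ is spanned by the first $d$ coordinate vectors. The next lemma reduces the JL property to small sets of columns.

**Lemma 9.1.** *Let $\Phi$ be a column-independent sketch with unit columns. Let $1\le N\le\min\{m,n\}$ and $\varepsilon_1,\varepsilon_2\in(0,1]$. If $\mathbb P\{\|K_S\|>\varepsilon_1\}\le\delta_1$ whenever $|S|=N$, then $\Phi$ has the*
$$
\bigl(\varepsilon_1+\varepsilon_2,\ \delta_1+2e^{-\varepsilon_2^2\sqrt N/35}\bigr)\text{-JL property.}
$$

*Proof.* Order the coordinates of a unit vector $x$ by decreasing magnitude. Let $y_j=\sum_{i\le j}x_iZ_i$ and $X_j=|y_j|^2-\sum_{i\le j}x_i^2$. Then $X_j$ is a martingale with increments $2x_j\langle Z_j,y_{j-1}\rangle$.

Except with probability $\delta_1$, we have $|X_N|\le\varepsilon_1$. Condition on such an outcome, and stop when $|X_j-X_N|$ first exceeds $\varepsilon_2$. Until then $|y_j|\le2$. The increments after time $N$ are therefore bounded by $4/\sqrt N$, and their conditional variances sum to at most $16/m\le16/\sqrt N$. Apply Lemma A.3. ∎

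### 9.1 The failure probability

We use the overloaded-bucket obstruction of [NN14].

*Proof of Theorem 1.4(a).* Take SparseStack with
$$
s=\lfloor c_1\log(d/\delta)\rfloor,\qquad B=\lceil d/(\gamma s)\rceil ,
$$
where $c_1\le1$ is chosen below. For large $d$, we have $s\le2d^{1/20}$.

Let $|S|=N=\lfloor d^{1/4}\rfloor$, and reveal the $sN$ hash values of these columns one at a time. Call a value a *repeat* if it hits a bucket that is already occupied. This has conditional probability at most $N/B$. A bucket containing $t$ columns contributes a matrix of norm $(t-1)/s$ to $K_S$, so $s\|K_S\|$ is at most the number of repeats. Hence
$$
\mathbb P\{\|K_S\|>\varepsilon/2\}\le(sN^2/B)^{\lceil\varepsilon s/2\rceil}\le d^{-\varepsilon s/6}.
$$
Since $s\log d=o(\sqrt N)$, Lemma 9.1 gives the stated JL property.

Now suppose that a bucket receives at least $t=\lceil(T+1)s\rceil$ of the first $d$ columns. The corresponding row of $\Phi U$ has squared norm at least $T+1$, so $R_V\ge T$. Because $\gamma s/2\le d/B\le s$, a given bucket does this with probability at least
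$$
\Bigl(\frac d{tB}\Bigr)^t\Bigl(1-\frac1B\Bigr)^d\ge e^{-C_1s},\qquad C_1=C_1(T,\gamma)\ge1 .
$$
Choose $c_1=1/(2C_1)$, so that this probability is at least $\sqrt{\delta/d}$. The bucket loads within a layer are negatively associated [DR98], and $B\ge2\sqrt d$. Therefore
$$
\mathbb P\{R_V\ge T\}\ge1-e^{-2\sqrt\delta}>\delta .\qquad∎
$$

### 9.2 The edges

*Proof of Theorem 1.4(b).* Let $m$ be a large power of two, and set
$$
n=m^2,\qquad d=2\lfloor\gamma m/2\rfloor,\qquad\varepsilon'=\varepsilon-m^{-1/100}.
$$
Let $F$ be a normalized Hadamard matrix of order $m/2$. Then
$$
\Omega=\varepsilon'I_m+\sqrt{1-\varepsilon'^2}\begin{pmatrix}0&F\\-F^\top&0\end{pmatrix}
$$
is orthogonal.

Draw independent Haar orthogonal matrices $O_1,O_3,\dots,O_{n-1}$, and put $O_{2a}=O_{2a-1}\Omega$. Define $Z_i=\sigma_iO_ie_{j_i}$, with independent uniform signs $\sigma_i$ and indices $j_i\in[m]$. For each fixed choice of the $O_i$, this is a column-independent sketch with unit columns. Call the pair $(2a-1,2a)$ *matched* if $j_{2a-1}=j_{2a}$.

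**The JL property.** With probability $1-o(1)$, every entry of $O_i^\top O_{i'}$ has magnitude at most $m^{-2/5}$ whenever $i$ and $i'$ lie in different pairs. Call such a choice of the $O_i$ *good*.

For a good choice, the entries of $K$ are $\pm\varepsilon'$ on matched pairs and at most $m^{-2/5}$ in magnitude elsewhere. Thus $\|K_S\|\le\varepsilon'+m^{-3/20}$ always holds for $|S|=\lfloor m^{1/4}\rfloor$. Lemma 9.1, with $\varepsilon_2=m^{-1/100}/2$, gives the $(\varepsilon,\exp(-d^{1/10}))$-JL property.

**The outliers.** Exactly one of the first $d/2$ pairs is matched with probability tending to $(\gamma/2)e^{-\gamma/2}>0.3\gamma$. Condition on signs and indices for which this happens, and keep the $O_i$ random.

The $m\times2$ blocks of $\Phi U$ are then independent and rotation invariant, with deterministic Gram matrices $\Sigma_a$. They are distributed as
$$
G_a(G_a^\top G_a)^{-1/2}\Sigma_a^{1/2},
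$$
where $G=(G_1,\dots,G_{d/2})$ has independent $N(0,1/m)$ entries. One $\Sigma_a$ has eigenvalues $1\pm\varepsilon'$, and the others equal $I_2+O(m^{-1/2})$.

With probability $1-o(1)$, we have $\|G\|=O(1)$ and $\max_a\|G_a^\top G_a-I_2\|=o(1)$. Hence $\Phi U$ is within $o(1)$ in operator norm of $G\Sigma^{1/2}$, with $\Sigma$ as in Lemma A.4. Its extreme squared singular values therefore converge to $\lambda_\pm$ in probability. By Fubini's theorem, some good choice of the $O_i$ has the required property. ∎

**Remark 9.2 (The assumptions on the columns).** Let $m\ge d$. Give the first row independent entries $\pm\sqrt{T/d}$, and give the other rows independent entries $\pm\sqrt{(1-T/d)/(m-1)}$. By Hoeffding's inequality and [Ach03], this matrix has the $(\varepsilon,e^{-cd})$-JL property for large $d$, with $c=c(\varepsilon,T)$. However, $R_V\ge T-1$.

Its columns are independent but violate the covariance bound. Multiplying on the left by a Haar orthogonal matrix restores that bound, destroys independence, and changes no norm. So if either assumption is dropped, the exponent in the net argument is optimal up to a constant.

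## A Standard tools

**Lemma A.1 (Nets [Ver12]).** *The unit sphere of $\mathbb R^j$ has a $\rho$-net $\mathcal N$ with at most $(1+2/\rho)^j$ points. For $\rho<1$, every matrix $A$ with $j$ columns satisfies $\|A\|\le(1-\rho)^{-1}\max_{x\in\mathcal N}|Ax|$. If $A$ is symmetric and $\rho<1/2$, then $\|A\|\le(1-2\rho)^{-1}\max_{x\in\mathcal N}|x^\top Ax|$.*

**Lemma A.2 (Permanents [AGOS17, Theorem 1 and Lemma 2]).** *Let $A$ be the Gram matrix of $v_1,\dots,v_j\in\mathbb R^d$, and let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^d$. Then $\operatorname{per}(A)=\mathbb E\prod_i|v_i^\top\zeta|^2$, and*
$$
\inf\Bigl\{\prod_iD_{ii}:\ D\text{ diagonal},\ D\succeq A\Bigr\}\le5^j\operatorname{per}(A).
$$

**Lemma A.3 (Freedman [Fre75]).** *Suppose that a martingale $X_j$ starts at zero, has increments bounded by $b$ in absolute value, and has conditional variances summing to at most $v$. Then*
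$$
\mathbb P\Bigl\{\max_j|X_j|\ge t\Bigr\}\le2\exp\Bigl(-\frac{t^2}{2v+2bt/3}\Bigr).
$$

**Lemma A.4 (Spiked covariance [BS06]).** *Let $G\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries, with $d/m\to\gamma\in(0,1)$. Let $\sqrt\gamma\le\varepsilon<1$, and let $\Sigma$ be a deterministic symmetric matrix with eigenvalues $1+\varepsilon,1-\varepsilon,1,\dots,1$. Then the largest and smallest eigenvalues of $\Sigma^{1/2}G^\top G\,\Sigma^{1/2}$ converge in probability to $(1+\varepsilon)(1+\gamma/\varepsilon)$ and $(1-\varepsilon)(1-\gamma/\varepsilon)$.*
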